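# Nonlinear Auto-Regressive Learning Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that nonlinear auto-regressive models with standard Gaussian noise can be learned from one trajectory with no stability, mixing or growth assumption. It suffices that the hypothesis class is uniformly Lipschitz and has finite fat-shattering dimension at every scale. For $L$-Lipschitz classes of bounded pseudo-dimension on $\mathbb R^d$, we prove matching upper and lower bounds of order $d\log L/\log\log n$ on the worst-case squared error along a trajectory of length $n$. The local increments of the dynamics are nevertheless learned at rate $1/n$, up to logarithms. This gives parameter recovery at that rate for, among other models, exponentially unstable recurrent networks.

## 1 Introduction

A basic problem in learning from dependent data is to estimate $f_\star$ from one trajectory of

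$$Z_t=f_\star(Z_{t-1})+W_t,\qquad t=1,\dots,n. \tag{1.1}$$

Here $Z_0\in\mathbb R^d$ is arbitrary and fixed, the $W_t$ are independent $N(0,I_d)$, and $f_\star$ belongs to a known class $\mathscr F$ of $L$-Lipschitz maps, with $L\ge2$. For independent data, learnability is decided by the combinatorial dimension of $\mathscr F$. We ask whether this dimension also suffices for (1.1), or whether the system must in addition be stable.

For linear systems, least squares succeeds up to spectral radius one (Simchowitz et al., 2018). Most nonlinear results assume stability or mixing (Foster et al., 2020; Sattar and Oymak, 2022; Ziemann and Tu, 2022). The closest single-trajectory results that go further are due to Jain et al. (2021), who obtain near-optimal rates for generalized linear systems with growth factor $1+O(1/n)$, and Siriya et al. (2024), who treat linearly parametrized systems of sub-exponential growth. The in-sample bounds of Ziemann et al. (2022) use supremum-norm entropy on the state space. Arguments of this kind pay for the logarithm of the size of the state, which can be of order $n$.

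The obstruction is real. Least squares is inconsistent already for $f_\star(x)=1.1x$ on $\mathbb R^2$ (Nielsen, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). Phillips and Magdalinos give an instrumental-variable remedy for such linear models.

Our starting point is Ziemann (2024), who proposes avoiding stability through a Hellinger analysis of maximum likelihood and singles out the mixing assumptions of the nonlinear theory as excessive. That note concerns linear systems and needs stability to go beyond finite classes. Shekhtman et al. (2025) develop the Hellinger approach for nonlinear models, given many independent trajectories. We remove stability for general classes and one trajectory.

Our complexity measure is an ordinary, non-sequential covering number. Let $\mathcal N(\varepsilon)$ be the least number with the following property. For all $x_j,y_j\in\mathbb R^d$, $j\le5n$, the set $\{f\in\mathscr F:\max_j|f(x_j)-y_j|\le n\}$ has a subset of size at most $\mathcal N(\varepsilon)$ that approximates each of its members to within $\varepsilon$ at all the $x_j$. For $\delta\in(0,1/2]$, put

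$$\kappa=\inf_{0<\varepsilon\le1}\left\{\frac{\log\mathcal N(\varepsilon)+\log(1/\delta)}{n}+\varepsilon\sqrt d\right\}.$$

Throughout, $C$ denotes a universal constant. The randomized estimator $\widehat f_r\in\mathscr F$ is defined in Section 3.

**Theorem 1.1.** *There is $\kappa_0(d,L)>0$ such that the following holds whenever $\kappa\le\kappa_0(d,L)$. Let $r=\log^{1/4}(1/\kappa)$. For every $f_\star\in\mathscr F$ and every $Z_0$, with probability at least $1-\delta$,*

$$\frac1n\sum_{t=0}^{n-1}\ \sup_{|x-Z_t|\le1}|\widehat f_r(x)-f_\star(x)|^2\le\frac{C\,d\log L}{\log\log(1/\kappa)}.$$

If each coordinate class of $\mathscr F$ has finite fat-shattering dimension at every scale, then $\kappa\to0$, so the estimator is uniformly consistent. If each has pseudo-dimension at most $p$, with $p\ge1$, then

$$\kappa\le C\,\frac{dp\log(2nd)+\log(1/\delta)}{n}, \tag{1.2}$$

and the error is $O(d\log L/\log\log n)$. This rate is optimal in $d$, $L$ and $n$, even for estimation at the observed states alone.

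**Theorem 1.2.** *Let $d\ge6$, $n\ge n_0(d)$ and $24\le L\le\log n$. There is a class $\mathscr F$ of $L$-Lipschitz maps, whose coordinate classes have pseudo-dimension at most $9$, with the following property. For every estimator $\widehat f$, possibly randomized or improper, there is $f_\star\in\mathscr F$ such that, starting from $Z_0=0$, with probability at least $1/4$,*

$$\frac1n\sum_{t=0}^{n-1}|\widehat f(Z_t)-f_\star(Z_t)|^2\ge\frac{d\log L}{C\log\log n}.$$

Only the locally constant part of the error is slow to learn.

**Theorem 1.3.** *Let $n\ge8d+7\log(4/\delta)$ and $r=1/(L\sqrt{\log(n/\delta)})$. Let $\xi$ be uniform on the centered ball of radius $r$. For every $f_\star\in\mathscr F$ and every $Z_0$, with probability at least $1-\delta$, the error $h=\widehat f_r-f_\star$ satisfies*

$$\frac1n\sum_{t=1}^{n-2}\frac{d+2}{r^2}\,\mathbf E_\xi|h(Z_t+\xi)-h(Z_t)|^2\le Cd^2L^4\log^2(n/\delta)\,\kappa .$$

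Four remarks are in order.

1) Theorem 1.3 gives parameter recovery. Suppose $\mathscr F$ consists of maps $f_0+\Theta\psi$, with $f_0$ and $\psi:\mathbb R^d\to\mathbb R^p$ known. Suppose also that, for every $x$, the second moment matrix of $\psi(x+\xi)-\psi(x)$ is at least $\alpha^2r^2I/(d+2)$. Then

$$\|\widehat\Theta-\Theta_\star\|_F^2\le\frac{Cpd^3L^4\log^3(n/\delta)}{\alpha^2n}.$$

2) An example is the recurrent network $Z_t=A_\star\phi(Z_{t-1})+W_t$, where $\|A_\star\|_{\rm op}\le L$ and $\phi$ acts coordinatewise with slopes in $[\alpha,1]$. Indeed, given the magnitudes $|\xi_i|$, the coordinates of $\phi(x+\xi)$ are independent with variances at least $\alpha^2\xi_i^2$. For the generalized linear model $f_\star(x)=\phi(A_\star x)$, Theorem 1.1 gives consistency, because each supremum there is at least $\alpha^2\|\widehat A-A_\star\|_{\rm op}^2$.

3) For fixed $d\ge6$, $L\ge24$ and $p\ge9$, the worst-case sample complexity of squared error $\epsilon$ is $\exp\exp\Theta(d\log L/\epsilon)$ as $\epsilon\to0$. The hard class depends on $n$. Taking $L=\log n$ shows that pseudo-dimension alone, without a Lipschitz bound, guarantees no rate at all.

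4) The estimator uses the noise law. We do not claim that it is computationally efficient, or that the powers of $d$ and $L$ in Theorem 1.3 are optimal.

## 2 Information-Theoretic Preliminaries

For positive probability vectors on a finite set, write $d_{\rm H}^2(q,q')=\frac12\sum(\sqrt q-\sqrt{q'})^2=1-\sum\sqrt{qq'}$. The first lemma is the standard inequality behind Zhang (2006) and Ziemann (2024).

**Lemma 2.1.** *Let $Y_t\sim q_t^\star$ be independent, and let $(q_t^g)_t$, $g\in\mathscr G$, be finitely many alternative sequences of laws. With probability at least $1-\delta$, for all $g\in\mathscr G$,*

$$\sum_t\log\frac{q_t^g(Y_t)}{q_t^\star(Y_t)}\le-2\sum_td_{\rm H}^2(q_t^g,q_t^\star)+2\log\frac{|\mathscr G|}\delta .$$

*Proof.* The square root of the likelihood ratio has mean $\prod_t(1-d_{\rm H}^2(q_t^g,q_t^\star))$. Apply $1-x\le e^{-x}$, Markov's inequality and a union bound. ∎

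**Lemma 2.2.** *Let $q\propto e^{-E}$ and $q'\propto e^{-E-G}$ on $\{0,1\}^2$. Put $\omega=\max E-\min E$, $\Delta_1=G_{10}-G_{00}$ and $\Delta_2=G_{11}-G_{10}-G_{01}+G_{00}$. Then*

$$\min\{1,\Delta_1^2+\Delta_2^2\}\le1440\,e^{\omega}d_{\rm H}^2(q,q').$$

*Proof.* Let $u=\max|\log(q'/q)|$, so that $\Delta_1^2+\Delta_2^2\le20u^2$. We have $\min q\ge e^{-\omega}/4$ and $|1-e^{x/2}|\ge\min\{1,|x|\}/3$. Hence $d_{\rm H}^2(q,q')\ge e^{-\omega}\min\{1,u^2\}/72$. ∎

We use two elementary Gaussian facts. First, $\mathbf P(\chi_k^2\ge2k)\le e^{-k/7}$. Second, a Gaussian with standard deviation at least $s$ falls within distance $\gamma$ of a given arithmetic progression of step $s$ with probability at most $4\gamma/s$.

The bounds on $\kappa$ in the introduction are classical. For (1.2), take $\varepsilon=1/(n\sqrt d)$, quantize each coordinate of $f(x_j)-y_j$ at resolution $\varepsilon/\sqrt d$, and apply Sauer's lemma to the thresholds. Under finite fat-shattering dimension, the covering bound of Alon et al. (1997) gives $\log\mathcal N(\varepsilon)=O(\log^2n)$ for each fixed $\varepsilon$.

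## 3 Learning Two-Sided Models in Hellinger Distance

We predict pairs of states from both their past and their future. Conditioning on every third state makes these prediction problems independent, however unstable the system is. This is the coding device of Besag (1974). We combine it with symmetric perturbations of the data, as in conditional noise-contrastive estimation (Ceylan and Gutmann, 2018).

For $1\le t\le n-2$, draw $\xi_t,\zeta_t$ independently and uniformly from the centered ball of radius $r$. Define

$$E_t^f(x,y)=\tfrac12|x-f(Z_{t-1})|^2+\tfrac12|y-f(x)|^2+\tfrac12|Z_{t+2}-f(y)|^2 .$$

Let $q_t^f\propto e^{-E_t^f}$ be the corresponding law on the four points $\{Z_t,Z_t+\xi_t\}\times\{Z_{t+1},Z_{t+1}+\zeta_t\}$. Put

$$\mathcal L(f)=\sum_{t=1}^{n-2}\log q_t^f(Z_t,Z_{t+1}),\qquad \mathcal R(f)=\sum_{t=0}^{n-1}|Z_{t+1}-f(Z_t)|^2 .$$

Let $K=C_0(1+Lr)n\kappa$, with $C_0$ a large universal constant, and set

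$$\mathscr F_0=\{f\in\mathscr F:\mathcal R(f)<2nd\},\qquad \mathscr C=\Big\{f\in\mathscr F_0:\mathcal L(f)>\sup_{\mathscr F_0}\mathcal L-2K\Big\}.$$

**The estimator $\widehat f_r$ minimizes $\mathcal R$ over $\mathscr C$ to within $1$.** It is arbitrary if $\mathscr C$ is empty. Since $\mathscr F$ is separable for locally uniform convergence, all suprema and selections can be taken over a countable dense subset, and so are measurable.

Write $D_t(f)=d_{\rm H}^2(q_t^f,q_t^{f_\star})$. Let $\bar D_t(f)$ be its average over $(\xi_t,\zeta_t)$, with $f$ and the trajectory held fixed.

**Theorem 3.1.** *Let $n\ge\max\{8d,4Lr,7\log(4/\delta)\}$. With probability at least $1-\delta/2$, we have $f_\star\in\mathscr C$ and $\sum_t\bar D_t(f)\le5K$ for all $f\in\mathscr C$.*

*Proof.* Fix $\varepsilon$ attaining $\kappa$ to within a factor of two. Suppose that $f\in\mathscr F_0$ and that $g$ is within $\varepsilon$ of $f$ at all points where the energies evaluate it. Each perturbed residual of $f$ exceeds the corresponding unperturbed one in norm by at most $2Lr$. By Cauchy–Schwarz,

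$$\sum_t\max|E_t^f-E_t^g|\le\gamma:=3n\varepsilon(\sqrt{2d}+2Lr+1),$$

where the maximum is over the four points. Consequently

$$\sum_t\max|\log q_t^f-\log q_t^g|\le2\gamma,\qquad\sum_t|D_t(f)-D_t(g)|\le\gamma. \tag{3.1}$$

The second bound uses $|x-y|\le|\log x-\log y|$ for the affinities $1-D_t\in(0,1]$. The same bounds hold for any subset of times.

*Step 1: conditional independence.* Let $S$ be a residue class modulo $3$ in $\{1,\dots,n-2\}$. Condition on the *unordered* pairs $\{Z_t,Z_t+\xi_t\}$ and $\{Z_{t+1},Z_{t+1}+\zeta_t\}$ for $t\in S$, and on the states at all times outside $S\cup(S+1)$. The perturbation density is symmetric. Therefore each way of selecting the true states has conditional probability proportional to the density of the resulting trajectory, that is, to $\prod_{t\in S}e^{-E_t^{f_\star}}$. Thus the pairs $(Z_t,Z_{t+1})$, $t\in S$, are conditionally independent with laws $q_t^{f_\star}$.

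The conditioning fixes the at most $5n$ points $x_j$ at which these laws evaluate $f$. For each, let $y_j$ be the lexicographically first candidate for the next state. Every $f\in\mathscr F_0$ satisfies $|f(x_j)-y_j|\le\sqrt{2nd}+2Lr\le n$. So $\mathscr F_0$ has an $\varepsilon$-cover of size at most $\mathcal N(\varepsilon)$ that is fixed by the conditioning. Apply Lemma 2.1 to this cover, use (3.1), and sum over the three residue classes. With probability at least $1-\delta/8$, for all $f\in\mathscr F_0$,

$$\mathcal L(f)-\mathcal L(f_\star)\le-2\sum_tD_t(f)+C(1+Lr)n\kappa. \tag{3.2}$$

*Step 2: averaging the perturbations.* We use offset symmetrization (cf. Liang et al., 2015). Condition on the trajectory. Let $D_t'$ be computed from independent copies of the perturbations, and let $\sigma_t$ be independent uniform signs. By Jensen's inequality and exchangeability,

$$\mathbf E\exp\Big(\tfrac12\sup_{\mathscr F_0}\sum_t(\bar D_t-3D_t)\Big)\le\mathbf E\exp\Big(\sup_{\mathscr F_0}\sum_t\big[\sigma_t(D_t'-D_t)-\tfrac12(D_t'+D_t)\big]\Big).$$

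Given both sets of perturbations, at most $5n$ evaluation points are involved. Passing to an $\varepsilon$-cover costs at most $3\gamma$ in the exponent. For a single function, the average of the exponential over the signs is at most $1$, since $(D_t'-D_t)^2\le D_t'+D_t$. The right side is therefore at most $\mathcal N(\varepsilon)e^{3\gamma}$.

Markov's inequality and (3.2) now give, with probability at least $1-\delta/4$,

$$\mathcal L(f)-\mathcal L(f_\star)\le-\tfrac23\sum_t\bar D_t(f)+K\qquad\text{for all }f\in\mathscr F_0 .$$

Also $f_\star\in\mathscr F_0$ except with probability $e^{-nd/7}\le\delta/4$. Both claims follow from the definition of $\mathscr C$. ∎

## 4 Proof of the Upper Bounds

Write $h=\widehat f_r-f_\star$ and $h_t=h(Z_t)$. We apply Lemma 2.2 with $E=E_t^{f_\star}$, $G=E_t^{\widehat f_r}-E_t^{f_\star}$ and fresh perturbations $\xi,\zeta$. With $x=Z_t+\xi$, expanding the squares gives

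$$\begin{aligned}\Delta_2&=-\langle\zeta,h(x)-h_t\rangle,\\ \Delta_1&=\langle f_\star(x)-f_\star(Z_t),h_t\rangle-\langle\xi,h_{t-1}\rangle-\big\langle Z_{t+1}-f_\star(x)-\tfrac12(h(x)+h_t),\,h(x)-h_t\big\rangle .\end{aligned} \tag{4.1}$$

Let $\omega_t$ be the oscillation of $E_t^{f_\star}$ over the four points. At each of these points,

$$E_t^{f_\star}-E_t^{f_\star}(Z_t,Z_{t+1})=\sum_{k=0}^2\big(\langle W_{t+k},u_k\rangle+\tfrac12|u_k|^2\big), \tag{4.2}$$

where $u_k$ is the change in the $k$-th residual. It satisfies $|u_k|\le2Lr$ and is independent of $W_{t+k}$.

### 4.1 Proof of Theorem 1.3

Here $2Lr=2/\sqrt{\log(n/\delta)}$. By (4.2) and the Gaussian tail bound, $\mathbf P(\omega_t>C)\le\delta/(4n)$. By Markov's inequality, $\sum_t\mathbf P(\omega_t>C\mid Z_{0:n})\le1$ with probability at least $1-\delta/4$.

Since $|\Delta_2|\le2Lr^2\le1$, Lemma 2.2 and Theorem 3.1 give

$$\frac{r^2}{d+2}\sum_t\mathbf E_\xi|h(Z_t+\xi)-h_t|^2=\sum_t\mathbf E_{\xi,\zeta}\Delta_2^2\le CK+1\le Cn\kappa .$$

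Multiply by $(d+2)^2/(nr^4)$. ∎

### 4.2 Proof of Theorem 1.1

The identities (4.1) force $h_t$ to solve, approximately, a backward linear recursion. On a block of $T$ steps, the error then has only $d$ degrees of freedom, in a subspace determined at the start of the block. Least squares can overfit only within that subspace.

Set

$$\lambda=\log(1/\kappa),\quad r=\lambda^{1/4},\quad w=\lambda^{1/10},\quad T=\Big\lfloor\frac{\log\lambda}{8\log L}\Big\rfloor,\quad\eta=\kappa^{1/(20d)} .$$

In this proof, asymptotic notation refers to $\kappa\to0$, with constants depending only on $d$ and $L$. Since $n\ge\log(1/\delta)/\kappa$, Theorem 3.1 applies for small $\kappa$. We work on its event. Both $\widehat f_r$ and $f_\star$ then lie in $\mathscr F_0$, so $H^2:=\sum_{t<n}|h_t|^2\le8nd$.

*Step 1: most times are good.* We have $\mathbf E\exp(\frac14|W_t|^2\mathbf 1_{|W_t|>w})\le1+2^de^{-w^2/8}$. Hence, with probability at least $1-\delta/4$,

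$$\sum_t|W_t|^2\mathbf 1_{|W_t|>w}\le4n2^de^{-w^2/8}+4\log(4/\delta)\le n/\lambda. \tag{4.3}$$

Call $t\in\{1,\dots,n-2\}$ *good* if

$$|W_t|,|W_{t+1}|,|W_{t+2}|\le w,\qquad|h_{t-1}|,|h_t|\le\lambda,\qquad\bar D_t(\widehat f_r)\le\sqrt\kappa .$$

By (4.3), the bound on $H$ and Theorem 3.1, all but $O(n/\lambda)$ times are good.

*Step 2: the recursion.* At a good time, (4.2) gives $\omega_t=O(\sqrt\lambda)$ for all perturbations. By Lemma 2.2,

$$\mathbf E_{\xi,\zeta}\min\{1,\Delta_1^2+\Delta_2^2\}\le e^{O(\sqrt\lambda)}\sqrt\kappa\le\kappa^{1/3}.$$

Both $\Delta_i$ are $O(\lambda)$-Lipschitz on the product of the two balls. Suppose $|\Delta_i|>\eta$ at some point. Then $|\Delta_i|>\eta/2$ on the copy of this convex set obtained by shrinking it toward that point by the factor $\eta/\lambda^2$. The expectation would be at least $(\eta^2/4)(\eta/\lambda^2)^{2d}>\kappa^{1/3}$, a contradiction.

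Thus $|\Delta_i|\le\eta$ everywhere. By (4.1), for all $|\xi|\le r$,

$$|h(Z_t+\xi)-h_t|\le\eta,\qquad\langle f_\star(Z_t+\xi)-f_\star(Z_t),h_t\rangle=\langle\xi,h_{t-1}\rangle+O(\lambda\eta). \tag{4.4}$$

*Step 3: a predictable subspace.* Divide $\{0,\dots,n-1\}$ into $\lfloor n/T\rfloor$ blocks $\{s,\dots,s+T-1\}$ and a remainder. In each block, define the noiseless orbit by $x_s=Z_s$ and $x_{t+1}=f_\star(x_t)$. Let $M_t$ be the matrix with columns $f_\star(x_t+e_i)-f_\star(x_t)$, where $e_i$ are the coordinate vectors. Put

$$\mathcal V_s=\{(v_s,\dots,v_{s+T-1}):v_{t-1}=M_t^{\mathsf T}v_t\text{ for }s<t<s+T\}\subset\mathbb R^{dT}.$$

This subspace has dimension $d$ and is determined by $Z_s$. Let $Q_s$ be the squared norm of the projection of $(W_{s+1},\dots,W_{s+T})$ onto it. The $Q_s$ are independent $\chi_d^2$ variables, so $\sum_sQ_s\le2dn/T$ with probability at least $1-\delta/4$.

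Call a block good if all its times are good. In a good block,

$$|x_t-Z_t|\le wL^T\le\lambda^{9/40}\le r-1 .$$

Apply (4.4) at $\xi=x_t-Z_t+e_i$ and at $\xi=x_t-Z_t$, and subtract. This gives $|h_{t-1}-M_t^{\mathsf T}h_t|=O(\lambda\eta)$. Now $\|M_t\|_{\rm op}\le L\sqrt d$ and $(L\sqrt d)^T=\lambda^{O(1)}$. Iterating backward from the end of the block shows that $(h_s,\dots,h_{s+T-1})$ lies within $\lambda^{O(1)}\eta\le\sqrt\eta$ of $\mathcal V_s$.

*Step 4: least squares.* The set $B$ of times outside good blocks has size $O(Tn/\lambda)$. By (4.3),

$$\sum_{t\in B}|W_{t+1}|^2\le|B|w^2+n/\lambda=o(n/T).$$

Project onto $\mathcal V_s$ in each good block and apply Cauchy–Schwarz:

$$\sum_t\langle h_t,W_{t+1}\rangle\le H\Big(\sum_sQ_s+\sum_{t\in B}|W_{t+1}|^2\Big)^{1/2}+nw\sqrt\eta\le H\sqrt{3dn/T}+o(n/T).$$

Since $f_\star\in\mathscr C$, we have $\mathcal R(\widehat f_r)\le\mathcal R(f_\star)+1$. That is, $H^2\le2\sum_t\langle h_t,W_{t+1}\rangle+1$. It follows that $H^2\le13dn/T$.

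Finally, the supremum of $|h|$ over the unit ball around $Z_t$ is at most $|h_t|+\eta$ at good times, and at most $|h_t|+2L$ otherwise. The error in Theorem 1.1 is therefore at most $26d/T+2\eta^2+O(1/\lambda)\le Cd\log L/\log\lambda$. ∎

## 5 Proof of the Lower Bound

We construct a system that uses a fresh hidden sign as a drift once every $O(\log\log n/\log L)$ steps. It ties each fresh sign to a longer-lived sign, and ties that sign to a permanent one. Each tie is biased so as to cancel the evidence gathered so far. The permanent sign stays unknown, and a constant fraction of the fresh signs stay unknown with it.

The shrinking intervals below are inspired by feedback coding (Horstein, 1963; Shayevitz and Feder, 2011). Storing symbols in real coordinates follows the idea of Siegelmann and Sontag (1995).

Put $\ell=\lceil\log n\rceil$ and $a=L/6\in[4,\ell]$. Asymptotic notation now refers to $n\to\infty$, uniformly in $a$. Call a function on $[0,1)$ *simple* if it is monotone on each cell of a partition into at most $50$ intervals.

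**Proposition 5.1.** *For large $n$ there are maps $g_{\theta,t}:\mathbb R^5\to\mathbb R^5$, for $\theta\in[0,1)$ and $0\le t<n$, with the following properties. Each coordinate of $g_{\theta,t}(x)$ is $2a$-Lipschitz in $x$, and is bounded and simple in $\theta$ for fixed $x$. If $\theta$ is uniform, $X_0=0$ and $X_{t+1}=g_{\theta,t}(X_t)+W_{t+1}$, then every randomized estimator based on $X_{0:n}$ satisfies*

$$\mathbf P\Big(\sum_t|\widehat g_t-g_{\theta,t}(X_t)|^2\ge\frac{n\log a}{C\log\ell}\Big)\ge\frac12-o(1).$$

*Proof of Theorem 1.2.* Run $\lfloor(d-1)/5\rfloor\ge d/10$ copies with independent parameters, and pad with zeros. This gives $2\sqrt5a$-Lipschitz maps $G_{\theta,t}$ on $\mathbb R^{d-1}$. The expected fraction of copies that suffer the error in Proposition 5.1 is at least $1/2-o(1)$. So at least a quarter of them do, with probability at least $1/3-o(1)$.

We remove the time dependence with a clock. Let $\chi:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Let $\pi$ clip each coordinate at $\pm R/\sqrt d$. Define

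$$f_\theta(\tau,x)=\Big(\tau+R,\ \sum_{t=0}^{n-1}\chi(\tau/R-t)\,\pi(G_{\theta,t}(x))\Big).$$

Its Lipschitz constant is at most $2\sqrt5a+5\le L$. For large enough $R$, it reproduces the time-varying system with probability $1-o(1)$, uniformly in $\theta$. The clock coordinate is independent of $\theta$. Hence some $\theta$ has the claimed error with probability at least $1/4$.

Each coordinate of $f_\theta(\tau,x)$ is a simple function of one scalar parameter. Thus $k$ point–threshold pairs produce at most $100k+1$ sign patterns. Since $2^{10}>1001$, the pseudo-dimension is at most $9$. ∎

It remains to prove Proposition 5.1. We call the five coordinates *registers*. Noise is added after every update described below.

### 5.1 Building blocks

**Tables.** Let finitely many sets $S_j\subset\mathbb R^5$ be at mutual distance at least $2G$, and let $v_j:[0,1)\to[-G,G]$ be simple. The function

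$$\sum_jv_j(\theta)\,\big(1-\operatorname{dist}(x,S_j)/G\big)_+$$

equals $v_j(\theta)$ on $S_j$. At most one term is nonzero at any $x$. The function is therefore $1$-Lipschitz in $x$ and simple in $\theta$.

**Amplification.** To amplify by a factor $A\ge a$, multiply by $A^{1/k}\in[2,a]$ in each of $k=\lceil\log A/\log a\rceil$ consecutive steps.

**Memories.** A register $x$ *stores* the integer $j$ at spacing $\sigma\ge\ell^2$ if $|x-j\sigma|\le\ell$. Let $\operatorname{rd}$ be a $2$-Lipschitz function equal to $j$ on $[j-\frac14,j+\frac14]$ for every integer $j$. If the noise is at most $\ell$ in absolute value, the update $x\mapsto\sigma'\operatorname{rd}(x/\sigma)$ preserves the content and changes the spacing to $\sigma'$. This update is $2a$-Lipschitz when $\sigma'\le a\sigma$, so spacings can be held or amplified.

To *append* a symbol $i\in\{0,\dots,B-1\}$, where $B\ell^2\le\sigma$, use $x\mapsto B\ell^2\operatorname{rd}(x/\sigma)+\ell^2i$, with the last term supplied by a table. The register then stores $Bj+i$ at spacing $\ell^2$.

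**Carriers.** A register *carries* a sign $b=b(\theta)$ with weights $\beta_t\le1$ if its first update is $x_t=b\beta_t+\text{noise}$, and its later updates are

$$x_t=(\beta_{t-1}/\beta_t)\,x_{t-1}+b\beta_t+\text{noise}.$$

The term $b\beta_t$ is supplied by a table. The part of the Gaussian log-likelihood that depends on $b$ telescopes. These updates therefore contribute exactly the factor

$$\exp(b\beta_tx_t) \tag{5.1}$$

to the likelihood, up to a factor independent of $b$.

**Splitting.** Consider four disjoint intervals indexed by a *young* sign $b$ and an *old* sign $c$. Given $\widehat y\in\mathbb R$, cut each into two parts. On the left part, of relative length $\min\{1,e^{-2b\widehat y}\}$, set $s=bc$. On the right part, set $s=0$. For each $c$ and each attainable $s$, the points with these values form one interval.

**Lemma 5.2.** *Suppose a law is uniform on each of the four intervals, with masses proportional to $e^{cz+by}$. Conditionally on $s$, it is uniform on each of the two remaining intervals, with masses proportional to $e^{c(z+s(y-\widehat y))}$. Moreover, $\mathbf P(s\ne0)\ge e^{-2|\widehat y|}$.*

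*Proof.* We have $\min\{1,e^{-2b\widehat y}\}=e^{-|\widehat y|-b\widehat y}\ge e^{-2|\widehat y|}$. If $s\ne0$, substitute $b=sc$. If $s=0$, then $b=\operatorname{sign}\widehat y$ for both values of $c$, so the odds of $c$ do not change. ∎

### 5.2 The system

The registers are two carriers $V,U$, two memories $M,N$ and a flag $F$. Unless stated otherwise, the memories are held at their current spacing, $F$ is left unchanged and $V$ is set to zero. Both spacings equal $\ell^{12}$ at the start of each epoch.

Time is divided into *epochs*. Each consists of $m=\lfloor\log n/(4\log\ell)\rfloor$ *rounds* and a closing phase. Three signs are defined as follows.

- The memory $N$ lists one symbol per finished epoch. The list determines disjoint intervals $I_+,I_-$, initially the two halves of $[0,1)$. The permanent sign $\Lambda$ is defined by $\theta\in I_\Lambda$. Let $u\in[0,1)$ be the relative position of $\theta$ in $I_\Lambda$.
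- The memory $M$ lists one symbol per round of the current epoch. The list determines disjoint intervals $J_+,J_-$, which start each epoch as the two halves of $[0,1)$. The epoch's sign $c$ is defined by $u\in J_c$.
- The round's sign $b$ records which half of $J_c$, as it stands at the start of the round, contains $u$.

When a symbol is appended, the corresponding two intervals shrink to the points that would have produced that symbol. All tables are indexed by the relevant memory contents. They vanish for impossible lists and for parameters outside the relevant intervals.

Throughout the rounds, $U$ carries $c$ with weight $\ell^{-10}$, apart from the extra term in (R4). A round has four stages.

**(R1)** The register $V$ starts to carry $b$ with weight $1$, and is amplified until its weight is $\ell^{-10}$. It keeps carrying $b$ with that weight during (R2) and (R3). Let $y=\ell^{-10}V$ at the end of (R1). Let $\widehat y$ be the nearest point to $y$ in $\ell^{-2}\mathbb Z\cap[-\ell,\ell]$.

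**(R2)** Append $(\widehat y,s)$ to $M$, where $s$ comes from splitting with young sign $b$ and old sign $c$. An alphabet of size $\ell^4$ suffices. Let $\varrho$ be the distance from $V$ to the set of values at which $\widehat y$ jumps. Call the round *clean* if $\varrho\ge\ell^6$. A table with $G=\ell^6$ supplies the exact symbol in clean rounds. In the same step, add the penalty $(2\ell^6-\varrho)_+$ to $F$.

**(R3)** Amplify the spacing of $M$ back to $\ell^{12}$.

**(R4)** Add $sV$ to $U$. More precisely, read $s$ from $M$ using a table with $G=\ell^{12}/4$, and multiply it by $V$ clipped at $\pm G$. This product is $2$-Lipschitz and does not depend on $\theta$.

After a round that is not clean, $M$ may fail to store an integer. The formulas above still define the updates. Since $\ell^{4m}\le n$, all possible lists together generate $O(n)$ interval endpoints. So there is a fixed partition $\mathcal P$ of $[0,1)$ into at most $n^2$ intervals such that the rounds depend on $\theta$ only through the cell containing $u$.

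The closing phase has three stages.

**(E1)** Amplify $U$ until its weight is $n^{-10}$. Then amplify $F$ by $n^{10}$, and both spacings to $n^7$. The register $U$ carries $c$ throughout.

**(E2)** Append a symbol to $N$, and set $V,U,M,F$ to zero.

- If $F>n^{10}\ell^6/2$, the epoch is *aborted*. The symbol records this fact and the left-to-right index of the cell of $\mathcal P$ containing $u$.
- Otherwise, the symbol records the content of $M$, the nearest point $y^\circ$ to $n^{-10}U$ in $n^{-2}\mathbb Z\cap[-n,n]$, and a value $s'$. Here $s'$ comes from splitting the copies of $J_\pm$ inside $I_\pm$, with young sign $c$, old sign $\Lambda$ and $\widehat y=y^\circ+\frac12\log(|J_+|/|J_-|)$.

An alphabet of size $n^5$ suffices. A table with $G=n^6$ supplies the exact symbol unless $F$ is within $n^6$ of its threshold, or $U$ is within $n^6$ of a jump of $y^\circ$.

**(E3)** Amplify the spacing of $N$ back to $\ell^{12}$, keeping the other registers set to zero.

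An epoch lasts $O(\log n/\log a)$ steps. After the last complete epoch, all maps are zero.

Every coordinate update is $2a$-Lipschitz and contains at most one table that depends on $\theta$. Each table value vanishes outside at most $16$ intervals and is monotone on each of them, so it is simple. This proves the structural claims of Proposition 5.1.

### 5.3 The posterior

*Step 1: an idealized system.* Make three changes: condition the noise in $M,N,F$ to lie in $[-\ell,\ell]$, omit the clipping in (R4), and always append the exact symbol in (E2).

In this system, $n^{-10}F$ at (E2) equals the sum of the epoch's penalties plus $O(\ell^2)$. A round that is not clean incurs a penalty above $\ell^6$, and so forces an abort. An epoch with no penalty is not aborted. In particular, $M$ stores a valid list whenever (E2) uses it, and $N$ always stores a valid list.

For every $\theta$, the two systems can be coupled to agree with probability $1-o(1)$, for the following reasons.

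- All noise coordinates are at most $\ell$ in absolute value with probability $1-o(1)$. On that event $|V|\le3\ell^{11}$, so the clipping is inactive.
- The noise in the first amplification step of $F$ bounds the density of its final value by $O(an^{-10})$. The exceptional window for $F$ has probability $O(an^{-4})$.
- Given $\theta$ and the history before (E1), the final value of $n^{-10}U$ is Gaussian with standard deviation at least $1/(a\ell^{10})\ge n^{-2}$. The exceptional windows for $U$ have probability $O(n^{-2})$.

There are at most $n$ epochs, so it suffices to analyze the idealized system.

*Step 2: the posterior within an epoch.* Suppose inductively that, at the start of an epoch, the posterior of $\theta$ is supported on $I_+\cup I_-$ and uniform on each interval. Then $u$ is uniform and independent of $\Lambda$. Before (E2), the dynamics depend on $\theta$ only through $u$. Independence therefore persists, and the odds of $\Lambda$ do not change.

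As long as the rounds are clean, we claim that at the end of each round the posterior density of $u$ is proportional to

$$\mathbf 1\{u\in J_+\cup J_-\}\exp(c\,\ell^{-10}U). \tag{5.2}$$

The observer reads each appended symbol exactly. By induction and (5.1), the density at the end of (R3) is proportional to $\exp(\ell^{-10}(cU+bV))$ on the two new intervals. On these intervals, $b=sc$ if $s\ne0$, and $b$ is constant if $s=0$. In both cases the density is proportional to $\exp(c\,\ell^{-10}(U+sV))$. Stage (R4) multiplies it by $\exp(c\,\ell^{-10}(U_{\rm new}-U-sV))$, which proves (5.2).

By (5.1) again, at the end of (E1) in a non-aborted epoch, the posterior masses of $J_\pm$ are proportional to $e^{\pm z}$, where

$$z=n^{-10}U+\tfrac12\log(|J_+|/|J_-|). \tag{5.3}$$

*Step 3: the permanent sign stays hidden.* In an aborted epoch, the likelihood is constant on the revealed cell of $\mathcal P$. So the induction hypothesis is restored, with unchanged odds for $\Lambda$.

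In a non-aborted epoch, Lemma 5.2 restores the induction hypothesis and changes the log-odds of $\Lambda$ by $2s'(n^{-10}U-y^\circ)$. When all noise coordinates are at most $\ell$, we have $|n^{-10}U|=O(\ell^2)\le n$. The change is then at most $n^{-2}$ in absolute value. Hence, with probability $1-o(1)$,

$$\mathbf P(\Lambda=+1\mid X_{0:n})=\tfrac12+O(1/n). \tag{5.4}$$

*Step 4: many drifts depend on it.* Call a round *ambiguous* if its epoch is not aborted and $ss'\ne0$.

Fix the history before an epoch. Given $\theta$ and a clean past within the epoch, the variable $y$ of a round is $N(bv,v)$ for some $v\in[1,4/3]$. A penalty occurs only if $y$ is within $2\ell^{-4}$ of a progression of step $\ell^{-2}$, which has probability $O(\ell^{-2})$. As $m\le\ell$, with probability $1-o(1)$ the epoch has no penalty, has $|y|\le\ell$ in every round, and has all noise coordinates at most $\ell$.

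On this event, each round changes $\frac12\log(|J_+|/|J_-|)$ by $-s\widehat y$, and changes $\ell^{-10}U$ by $sy+O(\ell^{-8})$. Stage (E1) changes the weighted value of $U$ by $O(\ell^{-8})$. Thus $z=O(m\ell^{-2})=o(1)$ in (5.3). By Lemma 5.2, the epoch ends with $s'\ne0$ with probability $1-o(1)$.

Given a clean past, a round is clean with $|y|\le1$ with probability bounded away from zero. It then has $s\ne0$ with probability at least $e^{-2}$, by Lemma 5.2. Azuma's inequality now shows that the epoch has at least $m/C$ ambiguous rounds with probability $1-o(1)$. By Markov's inequality, this holds for at least half the epochs with probability $1-o(1)$. The total number $A$ of ambiguous rounds then satisfies

$$A\ge\frac{n\log a}{C\log\ell}.$$

*Step 5: conclusion.* The trajectory determines which rounds are ambiguous, as well as their symbols. At the first step of such a round, the $V$-coordinate of $g_{\theta,t}(X_t)$ is $b=ss'\Lambda$. For any estimate of this coordinate, the squared errors under $\Lambda=+1$ and $\Lambda=-1$ sum to at least $2$.

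So, given the trajectory and the estimator's randomness, the total squared error is at least $A$ for one of the two values of $\Lambda$. By (5.4), that value has posterior probability $1/2-o(1)$. This proves Proposition 5.1, and with it Theorem 1.2. ∎
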